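\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\texttt{GAB}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\mult}{\mathrm{mult}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Gain}{\mathrm{Gain}}
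\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\sinit}{s_{\mathrm{init}}}

\title{The Exact Exponent of Transfer RL from a Stochastic Abstract Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reinforcement learning (RL) from high-dimensional observations with the help of an \emph{abstract simulator}, a model of the latent dynamics that says nothing about observations. Liu, Misra, Dud\'ik and Schapire showed that a deterministic simulator with small action noise makes the sample complexity independent of the number of states, and asked how far these assumptions can be relaxed. We answer this question for all stochastic and imprecise simulators assembled from a finite library of local noise models. We assign each noise model an \emph{equivocation}; for known transition probabilities, this is the entropy of the next state given the inverse dynamics. If equivocations sum to at most $E$ along every path, our algorithm needs $e^{(1+\tau)E}$ episodes, for any fixed $\tau>0$, times a polynomial that does not involve the number of states. Conversely, \emph{every} noise model of positive equivocation gives rise to simulators that require $e^{E-O(\sqrt E)}$ episodes. This determines the exponent of the worst-case sample complexity and yields a dichotomy: transfer is efficient exactly when distinct successors of a state can never have the same inverse dynamics. For known transitions and simulators without duplicate successors, we also find the exponent when observations are modeled. It can drop to zero, so ``full simulators'' can be exponentially more useful than abstract ones.
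\end{abstract}

\section{Introduction}

A robot that holds a map of a building should not have to explore the whole building. It already knows where to go, and only has to learn where it is from what its camera shows. Liu et al.~\cite{liu} made this precise. They model the map as a deterministic Markov decision process (MDP), and allow the real world to replace each action by another with probability $\eta<1/2$. Their algorithm, \texttt{TASID}, learns to infer the executed action from two consecutive observations and replays the inferred actions on the map. Its sample complexity does not depend on the size of the map.

Many models fall outside this description. Wheels slip more often than not on ice, wind moves a vehicle in ways that no action does, and other agents move on their own. The first question left open in \cite{liu} is whether such guarantees survive without determinism and without their form of perturbation. They cannot survive in full generality, since there is a known stochastic MDP that is hard to control from rich observations \cite{amortila,song}. Which randomness is harmful, and how much does it cost?

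In this paper, we show that randomness is free if the agent's own actions can tell its outcomes apart, and that the rest costs exactly its entropy in the exponent. We describe the noise at a state by a \emph{gate}, a polytope of possible transition matrices from actions to successors. A simulator is any layered graph whose states carry gates from a fixed finite library. The real world may pick a different matrix at every state. The \emph{equivocation} $\eq(U)$ of a gate $U$ is the largest entropy of a forecast of the successor that stays calibrated whichever action is taken. Writing $E$ for the largest total equivocation along a path, we prove that
\[
\text{worst-case number of episodes}\;=\;e^{(1+o(1))E},
\]
up to factors polynomial in the horizon, the inverse accuracy and the log-size of the decoder class. The case $E=0$ has a simple geometric description. It includes the model of \cite{liu}, slippery grid worlds, and almost every fixed transition matrix together with a small neighborhood of it.

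The upper bound, in Section~\ref{sec:algorithm}, requires a new approach. When $E>0$ the learner cannot decode the state, and its guess of the latent trajectory may be wrong in all but an $e^{-E}$ fraction of episodes. It never finds out which ones. Our algorithm, \alg{} (Guess and Bet), lets the decoders that agree with the current guess bet against each other on a random action. The true decoder therefore takes part only when the guess is right. A duality argument supplies bets that enrich it whenever the learner is more uncertain than the equivocation allows.

In Section~\ref{sec:lower}, we turn any calibrated forecast into a family of decoy decoders, which gives the matching lower bound. One consequence is that even a biased coin of known bias is an obstacle, although its two sides have different frequencies. In Section~\ref{sec:full}, we take up a second direction raised in \cite{liu}, simulators that also model observations. There the biased coin becomes free, and only exact symmetries contribute to the exponent.

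\section{Related Work}

\textbf{RL with known latent dynamics.} The closest works are \cite{liu}, described above, and Amortila et al.~\cite{amortila}. The latter show that tractability of a latent MDP need not carry over to rich observations (see also \cite{song}). They prove that pushforward coverability is sufficient, and ask for a characterization. Their coefficient is exponential in the horizon already for a deterministic tree, so it does not give our upper bounds. The earlier lower bounds concern particular MDPs, whereas ours applies to every gate of positive equivocation and has the right exponent.

\textbf{Inverse dynamics in block MDPs.} Without a simulator, block MDPs can be learned with sample complexity polynomial in the number of latent states \cite{du,misra,musik}. Predicting actions is a standard tool in this area, and specific objectives of this kind are known to merge states that should be kept apart \cite{efroni,levine}. Our lower bound holds for all algorithms.

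\textbf{Noisy labels, calibration and betting.} An action can be viewed as a noisy label of the next state. Extending \cite{bendavid}, Wu et al.~\cite{wu} use pairwise tests to learn from noisy labels whose distributions lie in separated convex sets. Our case $E=0$ rests on the same separation idea; the main work here concerns sets that intersect. We also borrow the link between calibration and betting \cite{vohra,vovk}, the use of log-wealth \cite{kelly}, and the principle of charging losses to information gained \cite{russo,dec}.

\textbf{Lower bounds and robust MDPs.} Hiding structure in a random table that is too large to be queried twice is a known device \cite{offline}. Sun et al.~\cite{sun} separate model-based from model-free RL exponentially; our separation holds with the latent MDP known. Our uncertainty sets are $s$-rectangular in the sense of \cite{wiesemann}.

\section{Problem Setting}

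We write $\Delta(S)$ for the distributions on $S$, $[n]=\{1,\dots,n\}$, and $\Ent$ for Shannon entropy in nats.

\subsection{Target environment}

The target is a block MDP with horizon $H\ge2$ and a set $\cA$ of $A\ge2$ actions. Its finite latent state space $\cS$ is split into layers $\cS_1=\{\sinit\},\cS_2,\dots,\cS_H$. At step $h$ the agent sees $x_h\sim q^\star(\cdot|s_h)$, takes an action $a_h$ and receives $R(s_h,a_h)\in[0,1]$. If $h<H$, the state then moves to $s_{h+1}\sim T(\cdot|s_h,a_h)$. Different states emit observations from disjoint subsets of $\cX$, so some decoder $\phi^\star:\cX\to\cS$ satisfies $\phi^\star(x_h)=s_h$. A policy $\pi$ may be randomized and may use the whole observed history. Its value $V^\pi$ is its expected total reward.

\subsection{Abstract simulator}

A \emph{channel} with finite outcome set $\cO$ is a matrix $\xi$ with $\xi(\cdot|a)\in\Delta(\cO)$ for each action $a$. The \emph{column} of an outcome $o$ is the vector $\xi(o|\cdot)\in[0,1]^{\cA}$. A \emph{gate} is a nonempty polytope of channels with a common outcome set, and a \emph{library} $\Gamma$ is a finite set of gates. Throughout, $B\ge2$ bounds the number of outcomes of a gate.

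\begin{definition}[Abstract simulator]
An abstract simulator over $\Gamma$ assigns to each state $s\in\cS_h$, $h<H$, a gate $U_s\in\Gamma$, and identifies its outcomes with a set $\cO_s\subseteq\cS_{h+1}$ of distinct \emph{successors}. It also assigns an interval in $[0,1]$ to each state-action pair. A target is \emph{consistent} with the simulator if $T(\cdot|s,\cdot)\in U_s$ for all such $s$ and every reward lies in its interval. The simulator is \emph{exact} if all its gates and intervals are single points.
\end{definition}

The model of \cite{liu} is a special case. A state of a deterministic MDP partitions the actions according to their successors. Replacing each action with probability at most $\eta$ gives a \emph{trembling-hand gate}, which depends only on this partition and on $\eta$.

\subsection{The learning setting}

The learner receives the simulator, an abstract policy $\rho:\cS\to\Delta(\cA)$, and a finite class $\Phi$ of decoders containing $\phi^\star$. Natural choices of $\rho$ are an optimal policy of an exact simulator or, as in \cite{liu}, a \emph{robust} policy, which maximizes the worst value over consistent targets.

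The \emph{labels} that a decoder $\phi$ gives to an episode are $\sinit,\phi(x_2),\dots,\phi(x_H)$, and the policy $\rho\circ\phi$ applies $\rho$ to the current label. An algorithm achieves \emph{$(\epsilon,\delta)$-transfer} if, in every consistent target with $\phi^\star\in\Phi$, it outputs $\pi$ such that
\[
V^\pi\ge V^{\rho\circ\phi^\star}-\epsilon\qquad\text{with probability at least }1-\delta .
\]
A library admits \emph{efficient transfer} if $\mathrm{poly}(H,\ln|\Phi|,1/\epsilon,1/\delta)$ episodes suffice for all simulators over it and all $\rho$ and $\Phi$.

\subsection{Equivocation}

Fix a gate $U$ and let $\Omega_U=U\times\Delta(\cO)^{\cO}$. A \emph{forecast scheme} is a Borel probability measure $\nu$ on $\Omega_U$. Together with an action $a$ it defines an experiment:
\[
(\Xi,(P_o)_{o\in\cO})\sim\nu,\qquad Y\sim\Xi(\cdot|a),\qquad P=P_Y .
\]
One should think of $P$ as a belief about the successor $Y$, formed from the observation that $Y$ emits. In particular, $P$ sees the action only through $Y$.

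\begin{definition}[Equivocation]
A scheme is \emph{calibrated} if $\Pr_a(Y=o\mid P)=P(o)$ almost surely, for all $o$ and all $a$. We set
\[
\eq(U)=\max_{a\in\cA}\ \max_{\nu\text{ calibrated}}\ \EE_a\Bigl[\ln\frac1{P(Y)}\Bigr].
\]
The gate is \emph{transparent} if $\eq(U)=0$ and \emph{opaque} otherwise. The equivocation $E$ of a simulator is the maximum of $\sum_{h<H}\eq(U_{s_h})$ over paths, that is, sequences with $s_{h+1}\in\cO_{s_h}$.
\end{definition}

The maximum over $\nu$ is attained, because calibrated schemes form a nonempty weakly compact set on which the objective equals the continuous functional $\EE_a[\Ent(P)]$.

Normalizing a nonzero column to sum to one gives the \emph{inverse dynamics} of that outcome: the posterior of a uniformly random action given the outcome. Let $\cK_o\subseteq\Delta(\cA)$ be the set of inverse dynamics of $o$ as $\xi$ ranges over $U$. It is the convex hull of those coming from the vertices of $U$.

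\begin{lemma}\label{lem:eq}
(a) A gate is transparent if and only if the sets $\cK_o$ are pairwise disjoint.

(b) If $U=\{\xi\}$, then $\eq(U)=\max_a\Ent(Y\mid\ell(Y))$, where $Y\sim\xi(\cdot|a)$ and $\ell(o)$ is the inverse dynamics of $o$.
\end{lemma}
(Proofs of all results are given in the appendices.)

Transparency can thus be checked by linear programming. By strict separation, a gate with disjoint sets $\cK_o$ has a \emph{margin} $\gamma\in(0,1]$: there are vectors $v_{oo'}=-v_{o'o}\in[-1,1]^{\cA}$ with
\begin{equation}\label{eq:margin}
\langle v_{oo'},\ell\rangle\ge\gamma\qquad\text{for all }o\ne o'\text{ and }\ell\in\cK_o .
\end{equation}

\textbf{Examples.} In a trembling-hand gate with $\eta<1/2$, pick an action $a_o$ intended for each outcome $o$. The vectors $v_{oo'}=\one_{a_o}-\one_{a_{o'}}$ give margin $(1-2\eta)/A$.

On a slippery grid, the agent moves in the intended direction or in either perpendicular direction, each with probability $1/3$. A successor reached by a proper subset $D$ of the directions has column $a\mapsto(|D|-\one\{-a\in D\})/3$. The minimizers of this column determine $D$, so the gate is transparent wherever the walls are.

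Almost every channel has positive columns, no two of them proportional, and every small enough polytope around such a channel is transparent. In contrast, a coin that ignores the action has equivocation equal to its entropy.

\section{Main Algorithm}\label{sec:algorithm}

\alg{} first attaches a certificate to each state of the simulator, using no data. It then learns to guess the latent trajectory correctly with probability about $e^{-E}$. Finally, it uses these guesses to select a decoder by importance sampling.

\subsection{Certificates for the abstract simulator}

\begin{definition}[Certificate]
Let $\theta\in(0,1]$ and $r\in\Delta(\cA)$. A \emph{$\theta$-certificate} for $(U,r)$, with \emph{cost} $c\ge0$ and \emph{scale} $\lambda>0$, consists of two maps defined for $p\in\Delta(\cO)$. The \emph{guess} $g(\cdot|p)\in\Delta(\cO)$ has full support. The \emph{bet} $b(p,o,a)\in[\frac12,\frac32]$ satisfies $\sum_op(o)b(p,o,a)=1$. For every $\omega=(\xi,(p_o)_o)\in\Omega_U$ we require
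\begin{equation}\label{eq:cert}
\sum_{a,o}r(a)\,\xi(o|a)\,g(o|p_o)^{-\theta}\le e^{\theta c}\bigl(1+\lambda\,\Gain(\omega)\bigr),
\quad\text{where}\quad
\Gain(\omega)=\frac1A\sum_{a,o}\xi(o|a)\ln b(p_o,o,a).
\end{equation}
\end{definition}

Suppose that a fraction $p(o)$ of all wealth backs outcome $o$. The bet redistributes this wealth according to a uniformly random action, and $\Gain$ is the expected log-return of those who backed the true outcome. Inequality~\eqref{eq:cert} says that they profit whenever guessing costs more than $c$ nats. The gain may be negative at other times.

\begin{theorem}\label{thm:cert}
(a) Let $c>\eq(U)$. For every sufficiently small $\theta>0$ there is a $\lambda$ such that, for all $r$, the pair $(U,r)$ has a $\theta$-certificate of cost $c$ and scale $\lambda$.

(b) If $U$ is transparent with margin $\gamma$, then for all $\theta\in(0,1]$ and all $r$ there is a $\theta$-certificate of cost $1/H$ and scale $4AB(H+1)/\gamma^2$.
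\end{theorem}

\subsection{Learning to track the state in the target environment}

A \emph{tracker} is a policy that maintains a guess $\hat s_h$, starting from $\hat s_1=\sinit$. It plays $a_h\sim\rho(\hat s_h)$, and then draws $\hat s_{h+1}\in\cO_{\hat s_h}$ from a known distribution that depends on $x_{1:h+1}$ and $\hat s_{1:h}$. Let $G_h$ be the product of the probabilities with which $\hat s_2,\dots,\hat s_h$ were drawn. Let $\Phi_h$ be the set of decoders whose first $h$ labels are $\hat s_{1:h}$.

Fix a certificate $(g_s,b_s)$ for each pair $(U_s,\rho(s))$, with cost $c_s$ and scale $\lambda_s$. Weights $\mu\in\Delta(\Phi)$ then define the \emph{$\mu$-tracker}. On seeing $x_{h+1}$, it forms the forecast
\begin{equation}\label{eq:forecast}
p(o)\ \propto\ \mu\{\phi\in\Phi_h:\phi(x_{h+1})=o\},\qquad o\in\cO_{\hat s_h},
\end{equation}
taken to be uniform if all these weights vanish, and draws $\hat s_{h+1}\sim g_{\hat s_h}(\cdot|p)$.

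\begin{algorithm}[t]
\caption{Guess and Bet (\alg), one run}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} simulator, $\rho$, $\Phi$, $\epsilon$, and $\theta$-certificates with scales at most $\Lambda$ and total cost at most $C$ on every path.
\State $\kappa\gets e^{-C}(\epsilon/32H)^{1/\theta}$, \ $n\gets\lceil H\Lambda\kappa^{-1-\theta}\ln(2|\Phi|)\rceil$, \ $\mu_1\gets$ uniform on $\Phi$
\For{$t=1,\dots,n$}
\State Draw $h$ uniformly from $[H-1]$ and run the $\mu_t$-tracker until it has guessed $\hat s_h$
\State $\mu_{t+1}\gets\mu_t$, \ $\Psi_h\gets G_h^{-\theta}\exp(-\theta\sum_{k<h}c_{\hat s_k})$
\State $u\gets\one\{G_h\ge\kappa\}\,\kappa^{1+\theta}\lambda_{\hat s_h}\Psi_h/(\Lambda G_h)$ \Comment{$u\le1$}\label{line:u}
\If{a coin of bias $u$ lands heads}
\State Take a uniformly random action $a$, observe $x_{h+1}$, and compute $p$ by \eqref{eq:forecast}
\State $\mu_{t+1}(\phi)\gets\mu_t(\phi)\,b_{\hat s_h}(p,\phi(x_{h+1}),a)$ for all $\phi\in\Phi_h$ with $\phi(x_{h+1})\in\cO_{\hat s_h}$
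\EndIf
\EndFor
\State Draw $t$ uniformly from $[n]$ and run the $\mu_t$-tracker for $O(H^2\ln(2|\Phi|)/(\kappa\epsilon^2))$ episodes\label{line:select}
\State $\hat V(\phi)\gets$ average over these episodes of $(\text{total reward})\cdot\one\{\phi\in\Phi_H,\ G_H\ge\kappa\}/G_H$
\State \Return $\rho\circ\hat\phi$, where $\hat\phi$ maximizes $\hat V$\label{line:return}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} learns the weights. The betting probability in line~\ref{line:u} has two roles. The factor $1/G_h$ cancels the probability that the guess is right, so the true decoder bets as if the episodes came from $\rho\circ\phi^\star$. The factor $\Psi_h$ makes the inequalities \eqref{eq:cert} telescope, although individual gains can be negative.

One run succeeds with probability at least $1/2$. \alg{} makes $\lceil\log_2(2/\delta)\rceil$ runs, evaluates their outputs by rollouts, and keeps the best.

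\subsection{Sample complexity of \alg}

\begin{theorem}\label{thm:upper}
For every library $\Gamma$ and every $\tau>0$ there is a constant $c_0$ with the following property. For any simulator over $\Gamma$ with equivocation $E$, any $\rho$ and $\Phi$, and any $\epsilon,\delta\in(0,\frac12]$, \alg{} with suitable certificates achieves $(\epsilon,\delta)$-transfer in at most
\[
e^{(1+\tau)E}\,(H/\epsilon)^{c_0}\,\ln(2|\Phi|)\,\ln^2(2/\delta)
\]
episodes.
\end{theorem}

The bound involves neither $|\cS|$ nor $|\cX|$. No function class has to represent the unknown channels, which may vary arbitrarily from state to state. For transparent libraries a simpler variant has an explicit rate and never looks at rewards.

\begin{theorem}\label{thm:fast}
Suppose that all gates are transparent with margin $\gamma$. Then $\lceil4AH^2\ln(2|\Phi|)/(\gamma^2\epsilon)\rceil$ episodes suffice to find a tracker $\pi$ with $\EE[\max\{V^{\rho\circ\phi^\star}-V^\pi,0\}]\le\epsilon$.
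\end{theorem}

\subsection{Extensions}

The proof of Theorem~\ref{thm:upper} uses the bound $C$ only on paths that $\rho$ can follow in the target. Opaque regions that $\rho$ avoids are therefore free. The proofs also allow the label at step $h$ to depend on all of $x_{1:h}$. This covers the decoders that \cite{liu} build from a class $\mathcal F$ of inverse dynamics models, with $\ln|\Phi|\le H\ln|\mathcal F|$.

An unknown distribution over $N$ start states can be treated as one extra step. The uniform guess and the bet $b\equiv1$ form a certificate of cost $\ln N$ for every $\theta$. If the other gates are transparent, the bound \eqref{eq:general} in Appendix~\ref{app:upper} grows as $N^{1+\theta}$ for any fixed $\theta\in(0,1]$. The corresponding bound in \cite{liu} grows as $N^4$, and assumes that start states are separated and not too rare.

\section{Lower Bound}\label{sec:lower}

We use two transparent one-channel gates. The \emph{switch} has outcome $0$ under the first action and outcome $1$ under all others. The \emph{noisy switch} flips this outcome with probability $1/4$. Both are allowed in the model of \cite{liu}.

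\begin{theorem}\label{thm:lower}
For every opaque gate $U$ there is a constant $c_1$ such that the following holds for all large $m$. There are a simulator built from $U$ and the two switches, a robust policy $\rho$, and a class $\Phi$, with
\[
E=m\cdot\eq(U)\qquad\text{and}\qquad H,\ \ln|\cS|,\ \ln|\Phi|\le c_1m,
\]
for which $(\frac12,\frac12)$-transfer requires at least $\exp(E-c_1\sqrt m)$ episodes. If $U$ is a single channel, the simulator is exact and $\rho$ is its optimal policy.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:eq} combine to give our main result.

\begin{corollary}\label{cor:main}
Let $\Gamma$ be a library that contains the two switches.

(a) $\Gamma$ admits efficient transfer if and only if, in each of its gates, the sets $\cK_o$ are pairwise disjoint. Otherwise, some simulators require $2^{\Omega(H)}$ and $|\cS|^{\Omega(1)}$ episodes with $\ln|\Phi|=O(H)$.

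(b) Suppose that $\Gamma$ has an opaque gate. Let $n(E)$ be the number of episodes needed for $(\frac12,\frac12)$-transfer in the worst problem over $\Gamma$ with equivocation at most $E$ and $H,\ln|\Phi|\le E^2$. Then $\ln n(E)/E\to1$ as $E\to\infty$.
\end{corollary}

Part (a) remains true if the learner only has to match the worst-case value of the robust policy (Appendix~\ref{app:lower}). We also show that the condition $\eta<1/2$ of \cite{liu} is sharp within their own model (Appendix~\ref{app:full}).

\section{Full Simulators}\label{sec:full}

Suppose now that every gate is a single channel. In place of $\Phi$, the learner receives a finite class $\cQ$ of block emission functions that contains $q^\star$. It can then simulate observations in each candidate world.

Let $\mult(o)$ be the number of outcomes whose column \emph{equals} that of $o$, and set
\[
\sym(\xi)=\max_a\sum_o\xi(o|a)\ln\mult(o).
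\]
This is the entropy of the outcome given its column, whereas $\eq(\{\xi\})$ is the entropy given only the direction of the column. Let $E_{\sym}$ be the largest sum of $\sym$ along a path. Call a simulator \emph{twin-free} if two distinct successors of a state, in a layer before $H$, never have the same transition matrix $T(\cdot|s,\cdot)$. Trees are twin-free.

\begin{theorem}\label{thm:full}
(a) Fix a library of single channels and $\tau>0$. There is a constant $c_0$ such that, for twin-free simulators and $\epsilon,\delta\in(0,\frac12]$, a learner given $\cQ$ achieves $(\epsilon,\delta)$-transfer in $e^{(1+\tau)E_{\sym}}(H/\epsilon)^{c_0}\ln(2|\cQ|)\ln^2(2/\delta)$ episodes.

(b) If $\sym(\xi)>0$, there are exact twin-free simulators built from $\xi$ and the switch, with $E_{\sym}=m\cdot\sym(\xi)$ and $H,\ln|\cQ|=O(m)$, for which $(\frac12,\frac12)$-transfer of the optimal policy requires $\exp(E_{\sym}-O(\sqrt m))$ episodes.
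\end{theorem}

For example, consider trees of switches and noisy switches with $m$ tosses of a coin of bias $0.49$ on each path. The worst case costs about $2^{0.9997m}$ episodes with a decoder class, and polynomially many with an emission class. For a fair coin, both cost $2^{(1+o(1))m}$.

\section{Conclusion and Future Work}

We determined which libraries of noise models permit efficient transfer from an abstract simulator, and found the exponent of the sample complexity for all the others.

Several limitations remain. Our bounds match in the worst case over simulators with given gates and equivocation, and an individual simulator may be easier, for instance because its rewards are informative. The constants depend on the library, and the certificates for opaque gates come from an existence proof. For gates with more than one channel, the lower bound uses rewards known only up to an interval; we do not know the exponent when such gates are combined with exactly known rewards. Finally, \alg{} keeps a weight for each decoder. It would be useful to have a version that, like \texttt{TASID}, needs only an optimization oracle.

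\newpage
\appendix
The appendices are organized as follows.
\begin{itemize}
\item Appendix~\ref{app:gates} treats a single gate and proves Lemma~\ref{lem:eq} and Theorem~\ref{thm:cert}.
\item Appendix~\ref{app:upper} analyzes Algorithm~\ref{alg:main} and proves Theorems~\ref{thm:upper} and~\ref{thm:fast}.
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\item Appendix~\ref{app:full} proves Theorem~\ref{thm:full}.
\end{itemize}

\section{Proofs for a Single Gate}\label{app:gates}

We repeatedly use $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. We begin with an explicit bet for separated gates.

\begin{lemma}\label{lem:bet}
If \eqref{eq:margin} holds, then $b(p,o,a)=1+\frac\gamma2\sum_{o'\ne o}p(o')v_{oo'}(a)$ is a bet, and for all $\omega\in\Omega_U$,
\[
\Gain(\omega)\ge\frac{\gamma^2}{4A}\sum_{a,o}\xi(o|a)\bigl(1-p_o(o)\bigr).
\]
\end{lemma}
\begin{proof}
Antisymmetry of $v$ gives $\sum_op(o)b(p,o,a)=1$. Fix $o$ and put $y=1-p_o(o)$. Then $|b(p_o,o,a)-1|\le\gamma y/2$, so by \eqref{eq:margin},
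\[
\sum_a\xi(o|a)\ln b(p_o,o,a)\ge\Bigl(\frac{\gamma^2y}2-\frac{\gamma^2y^2}4\Bigr)\sum_a\xi(o|a)\ge\frac{\gamma^2y}4\sum_a\xi(o|a).
\]
Sum over $o$ and divide by $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
(a) Suppose that the sets $\cK_o$ are disjoint, and let $\nu$ be calibrated. For the bet of Lemma~\ref{lem:bet}, Jensen's inequality gives
\[
\int\Gain\,d\nu=\frac1A\sum_a\EE_a\sum_oP(o)\ln b(P,o,a)\le0 .
\]
By that lemma, $P(Y)=1$ almost surely under every action. Hence $\eq(U)=0$.

Conversely, suppose that $\xi(o|\cdot)=t\ell$ and $\xi'(o'|\cdot)=t'\ell$, where $\xi,\xi'\in U$, $o\ne o'$, $t,t'>0$ and $\ell\in\Delta(\cA)$. Let $p^*$ put masses proportional to $t$ and $t'$ on $o$ and $o'$. Let $\nu$ choose between two points with equal probability. The first has $\Xi=\xi$ and $P_o=p^*$, and the second has $\Xi=\xi'$ and $P_{o'}=p^*$. In both, every other outcome is assigned the point mass at itself. Under action $a$, the events $\{P=p^*,Y=o\}$ and $\{P=p^*,Y=o'\}$ have probabilities $t\ell(a)/2$ and $t'\ell(a)/2$. So $\nu$ is calibrated, and $\EE_a\Ent(P)>0$ whenever $\ell(a)>0$.

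(b) The conditional law of $Y$ given $\ell(Y)=\ell(o)$ is the same for all actions under which it is defined. Taking it as $P_o$ gives a calibrated scheme with value $\Ent(Y\mid\ell(Y))$. (For outcomes with a zero column, $P_o$ is arbitrary.) This scheme is a point mass on $\Omega_U$.

The converse is the double Markovity argument \cite{ck}. Let $\nu$ be calibrated, and let $f_o$ be the density of the law of $P_o$ with respect to the sum of these laws. Put $L_p(a)=\sum_o\xi(o|a)f_o(p)$. Calibration says that for almost every $p$ we have $\xi(o|a)f_o(p)=p(o)L_p(a)$ for all $o,a$. Under action $a$ we have $\xi(Y|a)f_Y(P)>0$ almost surely, and then the column of $Y$ is a positive multiple of $L_P$. Thus $\ell(Y)$ is a function of $P$, and $\EE_a\Ent(P)=\Ent(Y\mid P)\le\Ent(Y\mid\ell(Y))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
In both parts we take $g(o|p)=(1-\alpha)p(o)+\alpha/|\cO|$ for some $\alpha\in(0,1)$.

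(a) Let $d=c-\eq(U)$ and choose $\alpha$ with $-\ln(1-\alpha)=d/4$. Put $L=\ln(|\cO|/\alpha)$, let $\theta\le\min\{1,d/L^2\}$, and set $t=e^{\theta(\eq(U)+d/2)}<e^{\theta c}$. For an action $a_0$, define the continuous function
\[
F_{a_0}(\omega)=\sum_o\xi(o|a_0)\,g(o|p_o)^{-\theta}
\]
on the compact space $\Omega_U$. Under a calibrated scheme, $-\ln g(Y|P)$ lies in $[0,L]$ and has mean at most $\eq(U)+d/4$. By Hoeffding's lemma,
\begin{equation}\label{eq:primal}
\int F_{a_0}\,d\nu\le\exp\bigl(\theta(\eq(U)+d/4)+\theta^2L^2/8\bigr)<t\qquad\text{for all calibrated }\nu .
\end{equation}

We now dualize. Consider the vector space of continuous functions $w(p,o,a)$ with $\sum_op(o)w(p,o,a)=0$ for all $p,a$, and set
\[
D_w(\omega)=\frac1A\sum_{a,o}\xi(o|a)\,w(p_o,o,a).
\]
A scheme with $\int D_w\,d\nu=0$ for all $w$ is calibrated. To see this, take $w(p,o,a)=f(p)\one\{a=a'\}(\one\{o=o'\}-p(o'))$ for arbitrary $a'$, $o'$ and continuous $f$.

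We claim that $F_{a_0}-D_w<t$ on all of $\Omega_U$ for some $w$. Otherwise the affine subspace $\{F_{a_0}-D_w\}_w$ of $C(\Omega_U)$ misses the open convex set $\{f:\max f<t\}$. By the Hahn--Banach and Riesz theorems, some nonzero signed measure $\nu$ then satisfies
\[
\int f\,d\nu\le\int(F_{a_0}-D_w)\,d\nu\qquad\text{for all $w$ and all $f$ with }\max f<t .
\]
The right side is affine in $w$ and bounded below, so $\int D_w\,d\nu=0$ for all $w$. The left side is bounded above, so $\nu\ge0$, and we may normalize $\nu$ to have mass one. Then $\nu$ is calibrated and $\int F_{a_0}\,d\nu\ge t$, contradicting \eqref{eq:primal}.

Let $w_{a_0}$ be given by the claim, and let $W\ge1$ bound all $|w_{a_0}|$. Put
\[
w=\sum_{a_0}r(a_0)w_{a_0},\qquad\beta=\min\Bigl\{\frac1{2W},\frac{e^{\theta c}-t}{W^2}\Bigr\},\qquad b=1+\beta w .
\]
Then $b$ is a bet and $\Gain\ge\beta D_w-\beta^2W^2$. Hence
\[
\sum_{a_0}r(a_0)F_{a_0}\le t+D_w\le t+\beta W^2+\Gain/\beta\le e^{\theta c}+\Gain/\beta .
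\]
This is \eqref{eq:cert} with $\lambda=e^{-\theta c}/\beta$, which does not depend on $r$.

(b) Take $\alpha=1/(H+1)$ and the bet of Lemma~\ref{lem:bet}. The quantity $g(o|p)^{-\theta}$ is convex in $y=1-p(o)$. It is at most $(1+1/H)^\theta\le e^{\theta/H}$ at $y=0$, and at most $B(H+1)$ at $y=1$. So it is at most $e^{\theta/H}(1+B(H+1)y)$. Average this with the weights $r(a)\xi(o|a)$, use $r(a)\le1$ in the second term, and apply Lemma~\ref{lem:bet}.
\end{proof}

\section{Proofs for Algorithm~\ref{alg:main}}\label{app:upper}

We first show that a tracker that is right often enough suffices for transfer. We then show that betting finds such a tracker.

\subsection{From a tracker to a policy}

Fix a tracker and a decoder $\phi$. Let $G^\phi_h$ be the value that $G_h$ would take if the guesses were the first $h$ labels of $\phi$, or zero if these labels do not form a path. It is a function of $x_{1:h}$. On the event $\phi\in\Phi_h$, the tracker draws its first $h$ actions as $\rho\circ\phi$ does. Multiplying out the probabilities gives, for any bounded function $f$ of the observations, actions and rewards of the first $h$ steps,
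\begin{equation}\label{eq:com}
\EE_{\text{tracker}}\bigl[f\cdot\one\{\phi\in\Phi_h\}\bigr]=\EE_{\rho\circ\phi}\bigl[f\cdot G_h^\phi\bigr].
\end{equation}
We write $\EE_\star$ and $\Pr_\star$ for episodes under $\rho\circ\phi^\star$, and $G_h^\star$ for $G_h^{\phi^\star}$.

\begin{lemma}\label{lem:select}
Let $\kappa\in(0,1]$. Suppose that a procedure uses $n_0$ episodes and, with probability at least $3/4$, returns a tracker with $\Pr_\star(G^\star_H<\kappa)\le\epsilon/4H$. Then $(\epsilon,\delta)$-transfer is possible in $O\bigl((n_0+H^2\ln(2|\Phi|)/(\kappa\epsilon^2))\ln^2(2/\delta)\bigr)$ episodes.
\end{lemma}
\begin{proof}
Use the tracker as in lines~\ref{line:select}--\ref{line:return}, and let $R\in[0,H]$ be the total reward. By \eqref{eq:com}, each term of $\hat V(\phi)$ has mean
\[
\bar V(\phi)=\EE_{\rho\circ\phi}\bigl[R\,\one\{G_H^\phi\ge\kappa\}\bigr]\le V^{\rho\circ\phi}.
\]
It lies in $[0,H/\kappa]$, so its second moment is at most $H^2/\kappa$. By Bernstein's inequality and a union bound, $|\hat V-\bar V|\le\epsilon/8$ on all of $\Phi$ with probability at least $3/4$. If the tracker satisfies the hypothesis, then $\bar V(\phi^\star)\ge V^{\rho\circ\phi^\star}-\epsilon/4$. So with probability at least $1/2$,
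\[
V^{\rho\circ\hat\phi}\ge\bar V(\hat\phi)\ge\bar V(\phi^\star)-\epsilon/4\ge V^{\rho\circ\phi^\star}-\epsilon/2 .
\]
Among $\lceil\log_2(2/\delta)\rceil$ independent runs, one succeeds with probability at least $1-\delta/2$. With the same probability, $O(H^2\ln(2/\delta)/\epsilon^2)$ rollouts per run estimate all their values to within $\epsilon/4$. Return the policy with the best estimate.
\end{proof}

\subsection{Accuracy of the learned tracker}

\begin{lemma}\label{lem:cover}
For $t$ uniform on $[n]$, the $\mu_t$-tracker satisfies $\EE\bigl[\Pr_\star(G_H^\star<\kappa)\bigr]\le2(\kappa e^C)^\theta=\epsilon/16H$.
\end{lemma}
\begin{proof}
An update preserves the total weight of the decoders that take part, since $\sum_op(o)b(p,o,a)=1$. So each $\mu_t$ is a probability vector, and
\begin{equation}\label{eq:budget}
\ln\mu_{n+1}(\phi^\star)-\ln\mu_1(\phi^\star)\le\ln|\Phi| .
\end{equation}

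Condition on $\mu_t$. Along an episode of $\rho\circ\phi^\star$, define
\[
\Psi^\star_h=(G_h^\star)^{-\theta}\exp\Bigl(-\theta\sum_{k<h}c_{s_k}\Bigr).
\]
Given $x_{1:h}$, let $p(\cdot\,;x)$ be the forecast \eqref{eq:forecast} when $\hat s_{1:h}=s_{1:h}$ and $x_{h+1}=x$. It does not depend on $a_h$. Draw $x^o\sim q^\star(\cdot|o)$ for each $o\in\cO_{s_h}$, and form the random point
\[
\omega=\bigl(T(\cdot|s_h,\cdot),\ (p(\cdot\,;x^o))_o\bigr)\in\Omega_{U_{s_h}} .
\]
Let $J_h=\EE[\Gain(\omega)\mid x_{1:h}]$, computed with the bet $b_{s_h}$. This is the expected change in $\ln\mu(\phi^\star)$ from a bet placed at step $h$ after correct guesses. Averaging \eqref{eq:cert} over $\omega$ gives
\begin{equation}\label{eq:drift}
\EE_\star[\Psi^\star_{h+1}-\Psi^\star_h\mid x_{1:h}]\le\lambda_{s_h}\Psi^\star_hJ_h .
\end{equation}

Let $\sigma$ be the first step with $G^\star_\sigma<\kappa$, or $H$ if there is none. As $G^\star_h$ is nonincreasing, $\{G^\star_h\ge\kappa\}=\{h<\sigma\}$ for $h<H$. The weight of $\phi^\star$ can change only when $\phi^\star\in\Phi_h$. By \eqref{eq:com}, line~\ref{line:u} and \eqref{eq:drift},
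\begin{align*}
\EE\Bigl[\ln\frac{\mu_{t+1}(\phi^\star)}{\mu_t(\phi^\star)}\Bigm|\mu_t\Bigr]
&=\frac1{H-1}\sum_{h<H}\EE_\star\Bigl[G^\star_h\cdot\one\{h<\sigma\}\frac{\kappa^{1+\theta}\lambda_{s_h}\Psi^\star_h}{\Lambda G^\star_h}\cdot J_h\Bigr]\\
&\ge\frac{\kappa^{1+\theta}}{(H-1)\Lambda}\bigl(\EE_\star[\Psi^\star_\sigma]-1\bigr).
\end{align*}
Take expectations and sum over $t$. By \eqref{eq:budget} and the choice of $n$, the mean of $\EE_\star[\Psi^\star_\sigma]$ over $t$ and the run is at most $2$. On the event $G^\star_H<\kappa$ we have $\Psi^\star_\sigma\ge(\kappa e^C)^{-\theta}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Analysis of the sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:cover} and Markov's inequality, the hypothesis of Lemma~\ref{lem:select} holds with $n_0=n$. So for any certificates, \alg{} achieves $(\epsilon,\delta)$-transfer in
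\begin{equation}\label{eq:general}
O\Bigl(\bigl(H\Lambda+H^2/\epsilon^2\bigr)\,e^{(1+\theta)C}\,(32H/\epsilon)^{1+1/\theta}\ln(2|\Phi|)\ln^2(2/\delta)\Bigr)
\end{equation}
episodes. We may assume that $\tau\le1$. Apply Theorem~\ref{thm:cert}(a) to each opaque gate with cost $(1+\tau/3)\eq(U)$. The library is finite, so one $\theta\le\tau/3$ serves all of them. Apply Theorem~\ref{thm:cert}(b) to the transparent gates. We can then take $C=(1+\tau/3)E+1$ and $\Lambda=O(H)$, where $\theta$ and the implied constant depend only on $\Gamma$ and $\tau$. The claim follows from $(1+\tau/3)^2\le1+\tau$, with constants absorbed by $H/\epsilon\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Run the loop of Algorithm~\ref{alg:main} for the stated number $n$ of episodes, with $g(\cdot|p)=p$, the bet of Lemma~\ref{lem:bet}, and $u=1$. Return the $\mu_t$-tracker for uniform $t$. With $J_h$ as above, Lemma~\ref{lem:bet} gives $G^\star_hJ_h\ge\frac{\gamma^2}{4A}\EE_\star[G^\star_h-G^\star_{h+1}\mid x_{1:h}]$. By \eqref{eq:com}, an episode increases $\ln\mu(\phi^\star)$ in expectation by at least $\frac{\gamma^2}{4AH}(1-\EE_\star G^\star_H)$. By \eqref{eq:budget}, the returned tracker has $\EE[1-\EE_\star G^\star_H]\le\epsilon/H$. Finally, \eqref{eq:com} gives $V^\pi\ge\EE_\star[RG^\star_H]\ge V^{\rho\circ\phi^\star}-H(1-\EE_\star G^\star_H)$.
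\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Let $(\nu,a_0)$ attain $\eq(U)$. If $U$ is a single channel, take the point mass $\nu$ from the proof of Lemma~\ref{lem:eq}(b). Set
\[
\kappa=\exp\bigl(-m\cdot\eq(U)+4\sqrt{Bm}\bigr),\qquad K=\lceil m/\kappa^2\rceil,
\]
and let $k=O(m)$ be the least positive integer with $(3/4)^k\le\kappa^2$. We prove Theorem~\ref{thm:lower} by showing that any learner that uses $n$ episodes, with $n+1\le1/(32\kappa)$, fails.

\subsection{Construction}

\textbf{The simulator.} A state is the string of all outcomes so far. An episode has three phases and a final step.
\begin{enumerate}
\item $k$ noisy switches produce a \emph{seed}.
\item $m$ copies of $U$ produce $y=(y_1,\dots,y_m)\in\cO^m$.
\item $m\lceil\log_2B\rceil$ switches produce a \emph{key}, which is \emph{right} if it is the binary encoding of $y$.
\end{enumerate}
In the first two phases, action $a_0$ earns $1$ and other actions earn $0$. The third phase earns nothing. The final reward, which we call the \emph{prize}, has interval $[0,1]$ for the right key and is $0$ for other keys. The equivocation is $m\cdot\eq(U)$.

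The policy $\rho$ plays $a_0$ in the first two phases and then enters the right key. It always earns at least $k+m$, and no policy earns more when all prizes are zero. So $\rho$ is robust.

\textbf{A random target.} Draw $I$ uniformly from $[K]$. Independently for every state $s$ of the second phase, draw $(\Xi_s,(P_{s,o})_o)\sim\nu$, and then independent \emph{decoys} $Y^i_{s,o}\sim P_{s,o}$ for $i\in[K]$ and $o\in\cO$. We call these draws the \emph{table}. The channel at $s$ is $\Xi_s$.

If the $j$-th step of the second phase leaves state $s$ with outcome $y_j$, put
\[
P_j=P_{s,y_j},\qquad Y_j^I=y_j,\qquad Y_j^i=Y^i_{s,y_j}\quad(i\ne I).
\]
A state emits its own string with each $y_j$ replaced by the vector $(Y_j^1,\dots,Y_j^K)$. The decoder $\phi_i$ replaces each such vector by its $i$-th entry, and $\Phi=\{\phi_1,\dots,\phi_K\}$. The prize is $1$ if the key is right and $\prod_jP_j(y_j)\le\kappa$, and $0$ otherwise.

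Once $I$ and the table are fixed, emissions and prizes are functions of the state. So the target is a consistent block MDP with $\phi^\star=\phi_I$. The policy $\rho$ is optimal in it, because a deviation from $a_0$ costs $1$ and the prize is at most $1$. If $U$ is a single channel, the prizes do not depend on the table, and we write them into the simulator to make it exact.

\subsection{Analysis}

Let $L(\pi)$ be the probability that $\pi$ wins the prize in a given target. Then
\begin{equation}\label{eq:gap}
V^{\rho\circ\phi^\star}-V^\pi\ge L(\rho\circ\phi^\star)-L(\pi).
\end{equation}

\begin{lemma}\label{lem:rhowins}
$\EE\,L(\rho\circ\phi^\star)\ge15/16$.
\end{lemma}
\begin{proof}
In one episode with a random table, the variables $-\ln P_j(y_j)$ are independent with mean $\eq(U)$. By calibration, their second moment is $\EE\sum_oP(o)\ln^2P(o)\le B$. By Chebyshev's inequality, their sum is below $\ln(1/\kappa)$ with probability at most $1/16$.
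\end{proof}

\begin{lemma}\label{lem:learnerloses}
The learner's output $\pi$ satisfies $\EE\,L(\pi)\le1/8$.
\end{lemma}
\begin{proof}
Run $\pi$ as episode $n+1$. We bound the probability that any of the $n+1$ episodes wins the prize.

\emph{Fresh tables.} Whatever the actions, any given seed occurs in an episode with conditional probability at most $(3/4)^k$. So some seed repeats with probability at most $(n+1)^2\kappa^2\le1/16$. The parts of the table below different seeds are independent. Until a seed repeats, the interaction can therefore be coupled with one in which the table is redrawn in each episode while $I$ stays fixed. We work with the latter from now on.

\emph{No prizes.} Call an episode a \emph{hit} if it meets the condition for the prize. Withholding all prizes does not change the probability that some episode is a hit, since the two processes agree until the first hit. So we withhold them.

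Let the transcript consist of all observations, actions, rewards and forecasts $P_j$. Consider step $j$ of the second phase, and condition on $I$, the transcript so far and the current action $a$. The table entry of the current state is fresh, so $(y_j,P_j)$ has the law of $(Y,P)$ under $\nu$ and $a$. By calibration, $y_j$ has law $P_j$ given $P_j$, as do the decoys. Hence $Y_j^1,\dots,Y_j^K$ are independent draws from $P_j$, whatever the value of $I$. The other phases do not involve $I$. It follows that $I$ is independent of the whole transcript.

\emph{The chance of a hit.} Fix an episode. For $z\in\cO^j$, let $N_j(z)$ be the fraction of indices $i$ with $(Y_1^i,\dots,Y^i_j)=z$. Put
\[
\Pi_j(z)=\prod_{l\le j}P_l(z_l),\qquad D_j=\sum_{z\in\cO^j}\bigl(N_j(z)-\Pi_j(z)\bigr)^2,\qquad D_0=0 .
\]
Given the past and $P_j$, the variable $N_j(z,o)$ has mean $N_{j-1}(z)P_j(o)$ and variance at most $N_{j-1}(z)P_j(o)/K$. Since $\sum_oP_j(o)^2\le1$, we get $\EE D_j\le\EE D_{j-1}+1/K$. Thus $\EE D_m\le m/K\le\kappa^2$.

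A hit requires the key to encode some $z$ with $\Pi_m(z)\le\kappa$. Given the transcript, it then has probability $N_m(z)\le\kappa+\sqrt{D_m}$, because $I$ is uniform. So each episode is a hit with probability at most $2\kappa$. In total, the probability of winning a prize is at most $1/16+2\kappa(n+1)\le1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The nonnegative variable $1-L(\rho\circ\phi^\star)+L(\pi)$ has mean at most $3/16$. It is therefore below $1/2$ with probability at least $5/8$, and then the gap \eqref{eq:gap} exceeds $1/2$. By averaging, the learner fails with probability at least $5/8$ on some fixed target. Finally, $H$, $\ln|\cS|$ and $\ln K$ are $O(m)$.
\end{proof}

\subsection{Matching only the worst-case value}

A small change shows that this weaker goal is also exponentially hard. Let the right key earn exactly $1$, and give wrong keys the interval $[0,1]$. The worst-case value of $\rho$ is then $k+m+1$. In the definition of $\kappa$, replace $\eq(U)$ by $\EE_{a_0}[-\ln\max_oP(o)]$, which is still positive. Call an episode \emph{dark} if $\prod_j\max_oP_j(o)\le\kappa$. In the target, a wrong key earns $0$ in dark episodes and $1$ in the others.

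A hit is now a dark episode with the right key, and we withhold only the prizes of hits. The remaining prizes are functions of the forecasts, so $I$ is still independent of the transcript. In a dark episode every $z$ has $\Pi_m(z)\le\kappa$. The proof of Lemma~\ref{lem:learnerloses} thus bounds the probability of a hit by $1/8$.

An episode earns more than $k+m$ only if it is a hit, or if it is not dark and $a_0$ is played throughout the first two phases. The latter event has probability at most $1/16$, by Chebyshev's inequality and $\ln^2B\le B$. As before, on some target $V^\pi<k+m+\frac12$ with probability at least $5/8$.

\section{Proofs for Full Simulators}\label{app:full}

\subsection{Recovering the column of a transition}

Let $\phi_q$ be a decoder for $q\in\cQ$, with $\phi_{q^\star}=\phi^\star$. By appending the step number to observations, we may assume that $\phi_q$ maps observations at step $h$ into $\cS_h$. Define
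\[
\bT_q(\cdot|x,a)=\sum_{s'}T(s'|\phi_q(x),a)\,q(\cdot|s'),\qquad\col_q(x,x')=T(\phi_q(x')|\phi_q(x),\cdot)\in[0,1]^{\cA},
\]
and write $\bT_\star$ and $\col_\star$ when $q=q^\star$. Let $d\in(0,1]$ be the least gap between distinct numbers among $0$ and the entries of the library's channels. We use $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which dominates the squared total variation distance. Put
\[
D_q(x)=\sum_a\Hel^2\bigl(\bT_q(\cdot|x,a),\bT_\star(\cdot|x,a)\bigr),\qquad Z_q(x)=D_q(x)+\sum_a\EE_{x'\sim\bT_\star(\cdot|x,a)}D_q(x').
\]

\begin{lemma}\label{lem:col}
Let $x$ be an observation at step $h\le H-2$ in a twin-free simulator. For every $a$ and $x'\sim\bT_\star(\cdot|x,a)$,
\[
\Pr\bigl(\col_q(x,x')\ne\col_\star(x,x')\bigr)\le64Z_q(x)/d^3 .
\]
\end{lemma}
\begin{proof}
We may assume that $Z_q(x)<d^3/64$. Call $x'$ \emph{good} if
\[
\phi^\star(x')\in\cO_{\phi^\star(x)},\qquad\phi_q(x')\in\cO_{\phi_q(x)},\qquad D_q(x')<d^2/16 .
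\]
The first condition holds almost surely. The second holds almost surely under $\bT_q$, so it fails under $\bT_\star$ with probability at most $D_q(x)$. Applying Markov's inequality to the third, we find that under every action, $x'$ fails to be good with probability at most $16Z_q(x)/d^2<d/4$. It remains to show that the columns agree for good $x'$.

Let $x'$ and $x''$ be good, with $\phi^\star(x')=\phi^\star(x'')$. Their true kernels coincide, so their kernels under $q$ are within $d/2$ in total variation for every action. Emissions have disjoint supports, so the transition matrices of $\phi_q(x')$ and $\phi_q(x'')$ differ by less than $d$ in each entry, and are equal. Both states are successors of $\phi_q(x)$, so twin-freeness gives $\phi_q(x')=\phi_q(x'')$. The same argument applies with $q$ and $q^\star$ exchanged.

For good $x'$, the sets $\{\phi^\star=\phi^\star(x')\}$ and $\{\phi_q=\phi_q(x')\}$ therefore contain the same good observations. For every action $a'$, their probabilities under $\bT_\star(\cdot|x,a')$ differ by less than $d/4$. Passing to $\bT_q(\cdot|x,a')$ changes the probability of the second set by at most $\sqrt{Z_q(x)}<d/4$. So $\col_\star(x,x')$ and $\col_q(x,x')$ differ by less than $d$ in each entry, and are equal.
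\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:full}(a)]
We build a tracker one step at a time. For $h=1,\dots,H-2$, collect $2N$ episodes that follow the tracker up to $x_h$ and then take two uniform actions. Keep the transition at step $h$ from the first $N$ episodes, and the transition at step $h+1$ from the others. Let $q_h\in\cQ$ maximize the conditional likelihood of these transitions.

The tracker draws $\hat s_{h+1}$ uniformly from the successors of $\hat s_h$ whose column is $\col_{q_h}(x_h,x_{h+1})$, or from all successors if there is no such one. It draws $\hat s_H$ uniformly from all successors of $\hat s_{H-1}$.

We use the standard analysis of maximum likelihood (see, e.g., \cite{flambe}). For fixed $q$, let $\Sigma_q$ be the sum, over the two kinds of transitions, of the expected squared Hellinger distance. The episodes are independent, so the square root of the likelihood ratio of $q$ to $q^\star$ has mean at most $e^{-N\Sigma_q/2}$. The ratio is at least $1$ for $q_h$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $\Sigma_{q_h}\le2\ln(4H|\cQ|)/N$ at every stage $h$. On this event,
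\[
\EE_{\text{tracker}}\bigl[64Z_{q_h}(x_h)/d^3\bigr]\le\zeta:=128A^2\ln(4H|\cQ|)/(d^3N).
\]

Along an episode of $\rho\circ\phi^\star$, let $W=\prod_{h<H}\mult(s_{h+1})$, where each multiplicity refers to the gate of $s_h$. Choose $\theta\in(0,1]$ so that, for every channel in the library and every action,
\[
\sum_o\xi(o|a)\,\mult(o)^\theta\le e^{\theta(1+\tau)\sym(\xi)}.
\]
This holds for small $\theta$ by Hoeffding's lemma if $\sym(\xi)>0$, and for all $\theta$ if $\sym(\xi)=0$. Then $\EE_\star W^\theta\le e^{\theta(1+\tau)E_{\sym}}$. With $\kappa_0=e^{-(1+\tau)E_{\sym}}(\epsilon/8H)^{1/\theta}$, we get $\Pr_\star(W>1/\kappa_0)\le\epsilon/8H$.

If $W\le1/\kappa_0$ and the first wrong column occurs at step $h$, then $G^\star_h\ge\kappa_0$. By Lemma~\ref{lem:col} and \eqref{eq:com}, this event has probability at most
\[
\kappa_0^{-1}\,\EE_\star\bigl[G^\star_h\cdot64Z_{q_h}(x_h)/d^3\bigr]\le\zeta/\kappa_0 .
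\]
If $W\le1/\kappa_0$ and no column is wrong, then $G^\star_H\ge\kappa_0/B$. Take the least $N$ with $H\zeta/\kappa_0\le\epsilon/8H$. Lemma~\ref{lem:select}, with $\Phi=\{\phi_q:q\in\cQ\}$, $\kappa=\kappa_0/B$ and $n_0\le2HN$, gives the result.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:full}(b)]
We hide the state behind a secret relabeling, as in \cite{amortila,song}. Let $a_0$ attain $\sym(\xi)$, and let $\kappa=\exp(-m\cdot\sym(\xi)+4\sqrt{Bm})$. Use the simulator of Appendix~\ref{app:lower} without its first phase. The prize is $1$ if the key is right and $\prod_j\mult(y_j)\ge1/\kappa$, and $0$ otherwise. As before, $\rho$ is optimal, and by Chebyshev's inequality it wins with probability at least $15/16$.

An emission function is indexed by permutations $\sigma_1,\dots,\sigma_m$ of $\cO$ that preserve columns. It shows the state with each $y_j$ replaced by $\sigma_j(y_j)$. Thus $\ln|\cQ|\le m\ln B!$. Draw the permutations independently and uniformly, and withhold prizes.

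Under action $a$, the symbol $\sigma_j(y_j)$ has law $\xi(\cdot|a)$ whatever $\sigma_j$ is. So the permutations are independent of the transcript. Given the transcript, the string $y$ of any one episode is uniform over $\prod_j\mult(y_j)$ strings, and this number is determined by the observations. Each episode is therefore a hit with probability at most $\kappa$. If $n+1\le1/(8\kappa)$, then $\EE L(\pi)\le1/8$, and we conclude as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\textbf{The threshold $\eta=1/2$.} Take two actions and a deterministic binary tree of depth $2m$. Its only reward is $1$, at the leaves whose last $m$ bits repeat the first $m$. For $\eta\in[\frac12,1)$, the target with $m$ fair coins followed by $m$ switches is an $\eta$-perturbation of this tree in the sense of \cite{liu}. Their robust policy enters the right key, since a correct partial key with $j$ bits left has robust value $(1-\eta)^j>0$ and an incorrect one has value $0$. So it earns $1$ in the target. The inverse dynamics of the observations are the same for all relabelings, so they may be given to the learner. The argument above, with $\kappa=2^{-m}$, shows that $\Omega(2^m)$ episodes are needed.

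\end{document}
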